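# Near-Optimal Complexity of Nonconvex Distribution-Agnostic Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution-agnostic MAML minimizes the worst post-adaptation loss among $m$ tasks. For nonconvex losses, Collins, Mokhtari and Shakkottai [2020] proved the rate $O(\max\{\epsilon^{-5},\delta^{-5}\})$ for an averaged form of $(\epsilon,\delta)$-stationarity. Under their assumptions, we return a pair that is itself $(\epsilon,\delta)$-stationary with high probability, using $\tilde O(\epsilon^{-3}+m\epsilon^{-2}\delta^{-1}+m\epsilon^{-1}\delta^{-2})$ oracle calls. The leading term as $\epsilon\to0$ depends on $m$ only through logarithms. Two refinements lower the cost when $\delta<\epsilon^2$ or $m$ is large. We also prove that, with box constraints and at least logarithmically many tasks, every randomized algorithm needs
$$\tilde\Omega\left(\frac1{\epsilon^3}+\frac m{\delta^2}+\frac{m}{\epsilon\max\{\delta,\epsilon^2\}^2}\right)$$
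calls. Our bounds match up to logarithms if $\delta\le\epsilon$, if $\delta\ge m\epsilon$, if $m\ge\epsilon^{-2}\delta^{-1}$, or if $\delta$ is constant.

## 1 Introduction

Meta-learning uses experience with several tasks to make later learning faster. Model-Agnostic Meta-Learning (MAML) [Finn et al., 2017] seeks an initialization from which one gradient step performs well on an average task. To protect rare or difficult tasks, Collins et al. [2020] replaced the average by a maximum:
$$\min_{w\in W}\max_{i\in[m]}F_i(w),\qquad F_i(w):=\mathbb E_\theta\big[f_i(w-\alpha\nabla\hat f_i(w,\theta))\big].\tag{1}$$
Here $f_i$ is the loss of task $i$, and $\hat f_i(\cdot,\theta)$ is its estimate from a sample $\theta$. Their algorithm, DA-MAML, returns an initialization and weights on the tasks. By their Theorems 2 and 3, it reaches gradient tolerance $\epsilon$ and weight suboptimality $\delta$ after $O(\max\{\epsilon^{-5},\delta^{-5}\})$ evaluations.

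This result leaves three issues open.

1. **The returned point.** The guarantee on the weights averages over the random output before maximizing over tasks. The weights may therefore be poor at every initialization actually returned.
2. **The rate.** A single task can be handled with $O(\epsilon^{-3})$ evaluations, which is far fewer.
3. **The number of tasks.** The bound grows polynomially with $m$, and no lower bound shows which part of this growth is necessary.

We therefore ask:

*How many evaluations does one stationary pair cost, as a function of $\epsilon$, $\delta$ and $m$?*

**Contributions.** Put $\bar\delta=\max\{\delta,\epsilon^2\}$ and
$$N^\star:=\frac1{\epsilon^3}+\frac m{\delta^2}+\frac m{\epsilon\bar\delta^2}.\tag{2}$$

- For every closed convex $W$, including $\mathbb R^d$, we find an $(\epsilon,\delta)$-stationary pair with high probability in $\tilde O(N^\star+\min\{m\epsilon^{-2}\bar\delta^{-1},\epsilon^{-3}\delta^{-3}\})$ calls (Theorem 1). At $\delta=\epsilon$, this lowers the exponent from 5 to 3 under a stronger criterion.
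- We prove the lower bound $\tilde\Omega(N^\star)$ on instances of (1), for any fixed $\alpha>0$ (Theorem 2). It covers all randomized algorithms and allows unlimited reuse of samples.
- Together, the theorems determine the complexity over closed convex feasible sets in the regimes below. For $\delta<\epsilon$, the lower bound assumes $m\ge C\log(1/\epsilon)$.

| Regime | Complexity up to logarithms |
|---|---|
| $\delta\le\epsilon^2$ | $m\epsilon^{-5}+m\delta^{-2}$ |
| $\epsilon^2\le\delta\le\epsilon$ | $m\epsilon^{-1}\delta^{-2}$ |
| $\delta>\epsilon$ and $m\ge\epsilon^{-2}\delta^{-1}$ | $m\epsilon^{-1}\delta^{-2}$ |
| $\delta\ge m\epsilon$ | $\epsilon^{-3}$ |
| $\delta$ constant | $\epsilon^{-3}+m\epsilon^{-1}$ |

In the rest of the range $\epsilon<\delta<m\epsilon$, the bounds differ by a factor of at most $\tilde O(\min\{\sqrt m,\delta^{-3}\})$. We do not close this gap.

## 2 Related Work

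Problem (1) is a stochastic nonconvex-concave min-max problem. For that class, $\tilde O(\epsilon^{-6})$ calls suffice for stationarity of the Moreau envelope [Rafique et al., 2018]. Under mean-square smoothness, Zhang et al. [2026] reach game stationarity in $O(\epsilon^{-9/2})$ calls, which gives our criterion with $\delta=O(\epsilon)$. Wu et al. [2026] and Song and Xu [2026] prove $\Omega(\epsilon^{-6})$ lower bounds for the Moreau criterion and zero-respecting algorithms. Those bounds concern general concave objectives and do not give the dependence on the number of tasks in (1).

The closest upper bounds come from variance-reduced prox-linear methods [Zhang and Xiao, 2020; Tran-Dinh et al., 2020]. They make the prox-linear gradient mapping smaller than $\epsilon$ with $O(\epsilon^{-5})$ evaluations of the entire loss vector, which corresponds to $\delta\asymp\epsilon^2$. At that tolerance our upper bound has their exponent, and the new part is the matching lower bound. For convex losses, the optimal dependence on $m$ is known from Soma et al. [2022]. The term $m/\delta^2$ in our lower bound is of the same kind as theirs.

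Several of our tools come from earlier work. Descent against a set of nearly active gradients is classical [Demyanov and Malozemov, 1974]. Our estimators use the SARAH/SPIDER recursion [Nguyen et al., 2017; Fang et al., 2018] and the majority rule of Nemirovski and Yudin [1983]. Our refinement for large $m$ combines the exponentiated softmax [Carmon et al., 2021; Carmon and Hausler, 2022] with the Poisson estimator [Beskos et al., 2006]. Chains with smoothly gated noise come from Arjevani et al. [2023], who proved the single-task bound $\Omega(\epsilon^{-3})$ under mean-square smoothness.

## 3 Problem Formulation

Let $W\subseteq\mathbb R^d$ be closed and convex, let $m\ge2$, and let $\Delta$ be the probability simplex in $\mathbb R^m$. Write
$$\phi(w,p)=\sum_ip_iF_i(w),\qquad \Phi(w)=\max_iF_i(w).$$
A pair $(w,q)\in W\times\Delta$ is **$(\epsilon,\delta)$-stationary** if
$$\|w-\Pi_W(w-\nabla_w\phi(w,q))\|\le\epsilon\quad\text{and}\quad\Phi(w)-\phi(w,q)\le\delta.\tag{3}$$
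This is the definition of Collins et al., with the constant step in the projected gradient set to one. Their theorems control $\max_p\mathbb E\phi(w,p)-\mathbb E\phi(w,q)$. We require (3) itself to hold with high probability.

For a pair $\xi=(\theta,\theta')$ of independent samples from task $i$, define
$$G_i(w,\xi)=\hat f_i\big(w-\alpha\nabla\hat f_i(w,\theta),\theta'\big).$$
An **oracle call** specifies a task, a point, and either a fresh or a previously drawn sample pair of that task. It returns $G_i$ and $\nabla G_i$, at the cost of a constant number of loss, gradient and Hessian-vector evaluations. Samples are observed only through the oracle. We count oracle calls, not arithmetic operations.

## 4 Algorithm

Estimating every task gradient to accuracy $\epsilon$ along the whole path would cost $m\epsilon^{-3}$ calls. We instead estimate one weighted gradient accurately and the individual gradients coarsely. This gives accurate gradients for all weights near the current ones, and we move in a direction that descends for all those weights.

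For tolerances $\epsilon,\delta\in(0,1]$, set
$$c=\frac1{100},\quad \mu=\frac{\delta}{4\log m},\quad \tau=\min\{1,\sqrt{\epsilon/\mu}\},\quad a=c\tau\mu,\quad h=c\epsilon a.$$
Let $V(w)=\{v:\|v\|\le h,\ w+v\in W\}$. The *trackers* used below are recursive estimators constructed in Lemma 2.

**Algorithm 1.** Given $w_0\in W$, repeat for $t=0,1,\dots$

1. If $t$ is a multiple of $\lfloor1/h\rfloor$, set each $y_{t,i}$ to a fresh estimate of $F_i(w_t)$ with tolerance $a$.
2. Define $p_t\in\Delta$ by $p_{t,i}\propto\exp(y_{t,i}/\mu)$.
3. From trackers, obtain $g_{t,i}$ within $a$ of $\nabla F_i(w_t)$ for each $i$, and $\bar g_t$ within $c\epsilon$ of $\nabla_w\phi(w_t,p_t)$.
4. Define
$$\mathcal Q_t=\{q\in\Delta:|q_i-p_{t,i}|\le\tau p_{t,i}\ \forall i\},\qquad \hat g_t(q)=\bar g_t+\sum_i(q_i-p_{t,i})g_{t,i}.$$
Compute a saddle point $(v_t,q_t)$ of $\min_{v\in V(w_t)}\max_{q\in\mathcal Q_t}\langle\hat g_t(q),v\rangle$.
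5. If the saddle value is at least $-\epsilon h/2$, return $(w_t,q_t)$. Otherwise set $w_{t+1}=w_t+v_t$ and $y_{t+1,i}=y_{t,i}+\langle g_{t,i},v_t\rangle$.

Step 4 is a bilinear problem over compact convex sets and uses no oracle calls.

### 4.1 Comparison to DA-MAML

DA-MAML moves its weights slowly by using a small ascent step, so they are good only on average over time. Our weights are nearly optimal at every iteration and could, in principle, move quickly. Step 4 controls this movement: a step that changes the weights substantially must also decrease the smoothed objective substantially. This keeps the accurate tracker inexpensive. Unlike DA-MAML, we evaluate some samples at two points.

## 5 Theoretical Results

Let $U$ be a convex set containing $W$ and all adapted points $w-\alpha\nabla\hat f_i(w,\theta)$ with $w\in W$. We use the assumptions of Collins et al., making explicit the domain on which they are applied. Proofs are in the appendices.

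**Assumption 1.** The sample losses are twice continuously differentiable. On $U$, their values and gradients are unbiased for $f_i$ and $\nabla f_i$.

**Assumption 2.** For every $i$:

1. On $U$, we have $|f_i|\le B$, $\|\nabla f_i\|\le L$, and $\|\nabla^2\hat f_i(\cdot,\theta)\|\le M$ for all $\theta$.
2. On $U$, the variances of $\hat f_i$ and $\nabla\hat f_i$ are at most $\sigma^2$ and $\sigma_R^2$.
3. For $w,w'\in W$, we have $\mathbb E\|\nabla^2\hat f_i(w,\theta)-\nabla^2\hat f_i(w',\theta)\|^2\le H^2\|w-w'\|^2$.

The notation $\tilde O$ hides these constants, $\alpha$, and powers of $\log(m/(\epsilon\delta\rho))$, where $\rho$ is the failure probability. It hides no dependence on $d$.

**Lemma 1.** Under Assumptions 1 and 2, $G_i$ and $\nabla G_i$ are unbiased for $F_i$ and $\nabla F_i$. There is $L_0\ge1$, depending only on $\alpha$ and the constants above, such that on $W$,
$$\operatorname{Var}G_i\le L_0^2,\qquad \mathbb E\|\nabla G_i\|^2\le L_0^2,\qquad \mathbb E\|\nabla G_i(w,\xi)-\nabla G_i(w',\xi)\|^2\le L_0^2\|w-w'\|^2.$$

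In the algorithm and in Propositions 1 and 2, we divide the meta-losses by $L_0$ and so take $L_0=1$. Each $F_i$ is then 1-Lipschitz and 1-smooth.

**Lemma 2 (Tracker).** Let $X$ map a metric space $(\mathcal Z,\mathsf d)$ to a Euclidean space. Suppose we can draw unbiased samples of $X(z)$ with variance at most 1, and unbiased samples of $X(z)-X(z')$ with second moment at most $\mathsf d(z,z')^2$.

For $a\in(0,1]$ and odd $K$, there is a procedure that estimates $X$ along any adaptively chosen sequence of points with the following guarantee. For each $\Lambda\ge0$, while the path has length at most $\Lambda$, it draws $O(K(1+\Lambda)/a^2)$ samples. With probability at least $1-(1+\Lambda)2^{-K}$, all its errors during that time are at most $a$.

### 5.1 Upper bounds

Our potential function is
$$\Psi(w)=\mu\log\sum_ie^{F_i(w)/\mu},\qquad\text{which satisfies}\quad\Phi\le\Psi\le\Phi+\delta/4.$$

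**Proposition 1.** Suppose $\Psi(w_0)-\Psi(w_t)\le D$ whenever all estimates before iteration $t$ have met their tolerances. The value $D=2B+1$ always qualifies. With probability at least $1-\rho$, Algorithm 1 stops after
$$\tilde O\left(\Big(1+\frac D\epsilon\Big)\Big(\frac1{\epsilon^2}+\frac m{\epsilon\delta}+\frac m{\delta^2}\Big)\right)$$
calls, and its output $(w,q)$ satisfies (3), $\Phi(w)\le\Phi(w_0)+\delta/4$, and
$$\langle\nabla_w\phi(w,q),v\rangle\ge-\epsilon h\qquad\text{for all }v\in V(w).\tag{4}$$

When $m$ is large, it is cheaper to descend on $\Psi$ first and use Algorithm 1 only to produce the weights.

**Proposition 2.** With the preliminary phase described in Appendix D, the same output guarantees are achieved with $\tilde O(\epsilon^{-3}\delta^{-3}+m\epsilon^{-1}\delta^{-2})$ calls.

Combining these propositions with a warm start for small $\delta$ gives our main upper bound.

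**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $\epsilon,\delta,\rho\in(0,1)$. There is an algorithm that makes
$$\tilde O\left(\frac1{\epsilon^3}+\frac m{\delta^2}+\frac m{\epsilon\bar\delta^2}+\min\Big\{\frac m{\epsilon^2\bar\delta},\frac1{\epsilon^3\delta^3}\Big\}\right)$$
calls and, with probability at least $1-\rho$, returns an $(\epsilon,\delta)$-stationary pair $(w,q)$ with $\Phi(w)\le\Phi(w_0)+\bar\delta$.

Losses and gradients are bounded, so taking $\rho=\min\{\epsilon^2,\delta\}$ also recovers the guarantees in expectation of Collins et al., up to constants.

### 5.2 Lower bound

**Theorem 2.** For each $\alpha>0$, there are constants in Assumption 2 for which the following holds. Let $\epsilon,\delta\in(0,1/16]$, $m\ge2$ and $k=\lceil10\log_2(m/\epsilon)\rceil$. If $\delta<\epsilon$, assume $m\ge2k$.

Suppose a randomized algorithm makes at most $N$ calls and returns an $(\epsilon,\delta)$-stationary pair with probability at least $2/3$ on every $m$-task instance that satisfies Assumptions 1 and 2 and has a box as its feasible set. Then
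$$N=\Omega(N^\star/k^{15}).$$
This remains true if a call returns all derivatives of a sample loss at any point of $U$.

The hard instance has $\tilde\Theta(1/\epsilon)$ stages, each opened by a hidden sign vector. At each stage, only a few randomly chosen tasks carry information about that vector. The algorithm must therefore search through the tasks again at every stage. We do not claim this lower bound for $W=\mathbb R^d$.

In each row of the table in Section 1, the minimum in Theorem 1 is $O(N^\star)$. For $\delta>\epsilon$, its ratio to $N^\star$ is at most
$$\min\{m\epsilon/\delta,\ \delta/\epsilon,\ \delta^{-3}\}\le\min\{\sqrt m,\delta^{-3}\}.$$

## A Proof of Lemma 1

Drop the task index and write $w^+=w-\alpha\nabla\hat f(w,\theta)$. Then
$$\nabla G(w,\xi)=(I-\alpha\nabla^2\hat f(w,\theta))\nabla\hat f(w^+,\theta').$$
The first factor has norm at most $1+\alpha M$. Given $\theta$, the second has second moment at most $L^2+\sigma_R^2$. This bounds $\mathbb E\|\nabla G\|^2$.

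The map $w\mapsto w^+$ is $(1+\alpha M)$-Lipschitz. Changing one factor at a time gives
$$\big(\mathbb E\|\nabla G(w,\xi)-\nabla G(w',\xi)\|^2\big)^{1/2}\le\Big(\alpha H\sqrt{L^2+\sigma_R^2}+M(1+\alpha M)^2\Big)\|w-w'\|.$$
If $\tilde w^+$ is an independent copy of $w^+$, then
$$\operatorname{Var}G\le\sigma^2+\tfrac12\mathbb E|f(w^+)-f(\tilde w^+)|^2\le\sigma^2+\alpha^2L^2\sigma_R^2.$$
Conditioning on $\theta$ gives $\mathbb EG=F$. The gradient bounds justify differentiating under the expectation. ∎

## B Proof of Lemma 2

By Jensen's inequality, $X$ is 1-Lipschitz. Start a new epoch at the first point, and whenever the path length since the start of the current epoch exceeds 1. A path of length $\Lambda$ has at most $1+\Lambda$ epochs.

Let $n=\lceil1152/a^2\rceil$, and maintain $K$ copies of an estimate, using independent samples. At the start of an epoch, each copy averages $n$ samples of $X$. Afterwards, update only when the current point is at distance $\ell\ge a/2$ from the last update point. Each copy then adds the average of $\lceil n\ell\rceil$ samples of the difference.

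Within an epoch these distances sum to at most 1. Each copy therefore draws at most $2n+2/a$ samples. The variance bounds of its batches, $1/n$ for the first and $\ell/n$ for the others, sum to at most $\Sigma:=2/n$.

Let $E_j^l$ be the error of copy $l$ at update $j$, and let $\Sigma_j$ be the accumulated variance bound. The process
$$Y_j^l=(\|E_j^l\|^2+\Sigma-\Sigma_j)/\Sigma$$
is a nonnegative supermartingale, with value 1 before the first batch. Stop it when $\|E_j^l\|\ge4\sqrt\Sigma$, at which time it is at least 16.

Given the past and the current point, the new batches of different copies are independent. Hence any product of the stopped processes is also a supermartingale. By Markov's inequality, a given set of $s$ copies all stop with probability at most $16^{-s}$. At least half of the copies stop with probability at most $2^K16^{-K/2}=2^{-K}$.

Outside this event, a majority of the copies are within $4\sqrt\Sigma$ of the target at every update. Return a copy that is within $8\sqrt\Sigma$ of a majority of the copies. Such a copy exists, and its error is at most $12\sqrt\Sigma\le a/2$ because two majorities intersect. Between updates, the target moves by at most $a/2$. A union bound over epochs finishes the proof. ∎

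## C Proof of Proposition 1

**Trackers.** By Lemma 1, Lemma 2 applies to each $\nabla F_i$. It also applies to each $F_i$, since integrating the gradient along a segment gives $\mathbb E|G_i(w,\xi)-G_i(w',\xi)|^2\le\|w-w'\|^2$. Step 1 uses it with a one-point path.

For $X(w,p)=\nabla_w\phi(w,p)$, use the metric $\|w-w'\|+\|p-p'\|_1$. A sample of $X$ is $\nabla G_i(w,\xi)$ with $i\sim p$. A sample of the difference is
$$\nabla G_i(w,\xi)-\nabla G_i(w',\xi)+\|p-p'\|_1\operatorname{sign}(p_j-p'_j)\nabla G_j(w',\xi'),$$
where $j$ is drawn with probability proportional to $|p_j-p_j'|$. The last term is omitted if $p=p'$. This sample is unbiased, and Minkowski's inequality gives the required moment bound.

We first argue deterministically, for as long as all estimates meet their tolerances.

**Accuracy of the model.** Each move adds at most $ah+h^2/2\le3ah/2$ to the error in $y_{t,i}$. Thus $|y_{t,i}-F_i(w_t)|\le3a$ throughout.

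Fix $t$ and write $p=p_t$. Define $p^*\in\Delta$ by $p_i^*\propto e^{F_i(w_t)/\mu}$, so that $\nabla\Psi(w_t)=\nabla_w\phi(w_t,p^*)$. Since $|\log(p_i^*/p_i)|\le6c\tau$,
$$|p_i^*-p_i|\le\tau p_i/2.\tag{5}$$
Moreover, simultaneously for all $q\in\mathcal Q_t$,
$$\|\hat g_t(q)-\nabla_w\phi(w_t,q)\|\le c\epsilon+\tau a\le2c\epsilon.\tag{6}$$

**Correctness at termination.** The stopping rule and (6) give (4). Let $g=\nabla_w\phi(w_t,q_t)$ and $z=\Pi_W(w_t-g)-w_t$. The projection inequality gives $\langle g,z\rangle\le-\|z\|^2$. If $\|z\|>\epsilon$, then $v=hz/\|z\|$ lies in $V(w_t)$ and violates (4). This proves the first condition in (3).

The difference $\Psi(w_t)-\phi(w_t,p^*)$ is $\mu$ times the entropy of $p^*$. Also $q_{t,i}\le2p_i\le4p_i^*$. Therefore
$$\sum_iq_{t,i}\big(\Phi(w_t)-F_i(w_t)\big)\le4\big(\Phi(w_t)-\phi(w_t,p^*)\big)\le4\mu\log m=\delta.$$

**Descent.** Suppose the algorithm moves. Define
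$$u_i=\langle g_{t,i},v_t\rangle,\qquad \bar u=\sum_ip_iu_i,\qquad R_t=\sum_ip_i|u_i-\bar u|.$$
Let $s_i=\operatorname{sign}(u_i-\bar u)$ and $\bar s=\sum_ip_is_i$. By (5), the vector with entries $p_i^*+\frac\tau4p_i(s_i-\bar s)$ belongs to $\mathcal Q_t$. Testing $v_t$ against it gives
$$\langle\hat g_t(p^*),v_t\rangle+\tau R_t/4<-\epsilon h/2.$$
The function $\Psi$ is smooth with constant $1+1/\mu\le2/\mu$. Using (6) and $h/\mu\le c^2\epsilon$, we obtain
$$\Psi(w_{t+1})\le\Psi(w_t)-\frac{\epsilon h}4-\frac{\tau R_t}4.\tag{7}$$
In particular, $\Phi(w_t)\le\Phi(w_0)+\delta/4$ throughout.

**Movement of the weights.** For $\lambda\in[0,1]$, let $p_i(\lambda)\propto p_ie^{\lambda u_i/\mu}$. Since $|u_i|\le2h$, we have $p_i(\lambda)\le2p_i$. Hence
$$\|p'(\lambda)\|_1=\frac1\mu\sum_ip_i(\lambda)\,|u_i-\langle p(\lambda),u\rangle|\le\frac2\mu\sum_ip_i(\lambda)|u_i-\bar u|\le\frac{4R_t}\mu.$$
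Thus $\|p_{t+1}-p_t\|_1\le4R_t/\mu$, except at a refresh in Step 1, where the change is at most 2.

**Cost.** After $n$ moves, (7) gives $nh\le4D/\epsilon$ and $\sum_tR_t\le4D/\tau$. There are $O(1+D/\epsilon)$ refreshes. The path of $w_t$ has length $O(D/\epsilon)$, and the path of $(w_t,p_t)$ has length $O(1+D/\epsilon+D/(\tau\mu))$.

These length bounds hold up to and including the first point at which an estimate fails. Lemma 2 with logarithmic $K$, and a union bound, therefore show that no estimate fails with probability at least $1-\rho$. The number of calls is
$$\tilde O\left(\Big(1+\frac D\epsilon\Big)\Big(\frac m{\tau^2\mu^2}+\frac1{\epsilon^2}\Big)+\frac D\epsilon\cdot\frac1{\epsilon\tau\mu}\right).$$
The last term is absorbed because $2/(\epsilon\tau\mu)\le\epsilon^{-2}+(\tau\mu)^{-2}$. Finally, $(\tau\mu)^{-2}=\max\{\mu^{-2},(\epsilon\mu)^{-1}\}$. ∎

## D Proof of Proposition 2

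The preliminary phase takes steps in $V(w)$, grouped into blocks of $\lfloor\mu/h\rfloor$ steps. Track every $F_i$ to accuracy $\mu$ along the whole path. At the start of a block, freeze the current estimates $y_i$ and set $p_i\propto e^{y_i/\mu}$. Within distance $\mu$ of the block's first point, $|F_i(w)-y_i|\le2\mu$. On that set,
$$X(w):=\sum_ip_ie^{(F_i(w)-y_i)/\mu}\nabla F_i(w)=Z(w)\nabla\Psi(w),\qquad e^{-2}\le Z(w)\le e^2.$$

**Sampling $X$.** Draw $i\sim p$ and $\nu\sim\mathrm{Poisson}(1)$. For $l\le\nu$, let $A_l(w)$ be the average of $(G_i(w,\cdot)-y_i)/\mu$ over an independent batch of size $\lceil\mu^{-2}\rceil$. With a further independent sample $\xi$, return
$$e\,\nabla G_i(w,\xi)\prod_{l=1}^\nu A_l(w).$$
This is unbiased because $\mathbb E[x^\nu]=e^{x-1}$.

Given $i$, we have $\mathbb EA_l^2\le5$ and $\mathbb E|A_l(w)-A_l(w')|^2\le\|w-w'\|^2/\mu^2$. Given $i$ and $\nu$, the sample therefore has $L^2$ norm at most $e\,5^{\nu/2}$. Changing one factor at a time shows that its difference at two points has $L^2$ norm at most
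$$e(\nu+1)5^{\nu/2}\|w-w'\|/\mu.$$
Since $\mathbb E[(\nu+1)^25^\nu]<\infty$, Lemma 2 applies to a constant multiple of $X$ in the metric $\|w-w'\|/\mu$. A block has length at most 1 in this metric. Tracking $X$ to accuracy $c\epsilon$ thus takes $\tilde O(\epsilon^{-2})$ samples per block.

**Descent.** Given the estimate $\hat X$, minimize $\langle\hat X,v\rangle$ over $V(w)$. Take the minimizing step if the value is below $-3c\epsilon h$, and end the phase otherwise. With accurate estimates, each step decreases $\Psi$ by at least
$$2e^{-2}c\epsilon h-h^2/\mu\ge c\epsilon h/4.$$
So the path has length $O(1/\epsilon)$ and there are $O(1/(\epsilon\mu))$ blocks.

As in Appendix C, a union bound shows that with high probability all estimates are accurate and all the Poisson variables are at most logarithmic. Each sample of $X$ then costs $\tilde O(\mu^{-2})$ calls. Including the value trackers, the phase costs $\tilde O(\epsilon^{-3}\mu^{-3}+m\epsilon^{-1}\mu^{-2})$.

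**Producing the weights.** At the last point, every $v\in V(w)$ satisfies
$$\langle\nabla\Psi(w),v\rangle\ge-4e^2c\epsilon h>-0.3\,\epsilon h.$$
Start Algorithm 1 there. By (5) and (6), its first saddle value is at least $-0.32\,\epsilon h$, so it stops immediately. Proposition 1 with $D=0$ bounds the remaining cost. The bound on $\Phi(w)$ holds because $\Psi$ never increased. ∎

## E Proof of Theorem 1

First let $L_0=1$. If $\delta\ge c^2\epsilon^2$, then $\bar\delta=\Theta(\delta)$. Use the cheaper of Proposition 1, with $D=2B+1$, and Proposition 2.

Suppose $\delta<c^2\epsilon^2$. Run Algorithm 1 with tolerances $(c\epsilon,c^2\epsilon^2)$, obtaining $(\bar w,\bar q)$ with $\tilde O(m\epsilon^{-5})$ calls. Then run it from $\bar w$ with tolerances $(\epsilon,\delta)$.

Suppose the second run makes $n$ moves with accurate estimates, where $\ell:=nh\in[\epsilon/10,\epsilon/5]$. The first run's step radius is at most $\ell$, and $\|w_n-\bar w\|\le\ell$. Rescaling the first run's certificate (4) and using smoothness gives
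$$\Phi(w_n)\ge\phi(w_n,\bar q)\ge\Phi(\bar w)-c^2\epsilon^2-c\epsilon\ell-\ell^2/2.$$
On the other hand, (7) gives $\Phi(w_n)\le\Phi(\bar w)+\delta/4-\epsilon\ell/4$. Together these imply $0.14\,\epsilon\ell\le1.25\,c^2\epsilon^2$, which is false.

Since $h\le\epsilon/10$, the second run must stop with $nh<\epsilon/10$. As $\Psi$ is 1-Lipschitz, Proposition 1 applies with $D=\epsilon$ and gives the cost $\tilde O(m/\delta^2)$. The two runs increase $\Phi$ by at most $(c^2\epsilon^2+\delta)/4\le\bar\delta$.

For general $L_0$, apply this to $G_i/L_0$ with tolerances $(\epsilon/L_0,\delta/L_0)$. Multiplying (4) and the gap bound by $L_0$ gives (3) for the original problem, as in Appendix C. The increase in $\Phi$ is at most $\max\{\delta,\epsilon^2/L_0\}\le\bar\delta$. Aborting any run that exceeds its budget makes the bound on the number of calls deterministic. ∎

## F Proof of Theorem 2

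We draw instances at random and bound the average success probability. The letter $C$ denotes absolute constants. For $\beta\le1/2$, the Kullback–Leibler divergence of a fair sign from a sign with mean $\pm\beta$ is
$$-\tfrac12\log(1-\beta^2)\le\beta^2.\tag{8}$$

### F.1 Realizing prescribed meta-losses

Let $G_i(w,\xi)$ be smooth functions whose values, gradients and Hessians are bounded by $C$ on a box $W_0$, for every $\xi$. Choose smooth compactly supported functions $\chi_0,\chi_1$ on $\mathbb R$ such that $(\chi_0,\chi_1)=(-u,0)$ near $u=0$ and $(\chi_0,\chi_1)=(0,1)$ near $u=\alpha$. Set
$$\hat f_i((w,u),\xi)=\chi_0(u)+\chi_1(u)G_i(w,\xi),\qquad W=W_0\times\{0\},\qquad U=W_0\times\mathbb R.$$
The inner step maps $(w,0)$ to $(w,\alpha)$, so the sample meta-loss is exactly $G_i$. The sample Hessians vanish on $W$, and both assumptions hold with constants depending only on $\alpha$.

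All derivatives of $\hat f_i$ at $(w,u)$ are determined by those of $G_i$ at $w$. It therefore suffices to construct such functions $G_i$, with an oracle that returns all their derivatives.

### F.2 The term $m/\delta^2$

Take $W_0=[-1,1]$ and split the tasks into groups $+$ and $-$, each of size at least $\lfloor m/2\rfloor$. In group $\pm$, let $G_i=\xi\mp w$, where $\xi$ is a sign. Draw a uniform sign $b$ and mark a uniform task in group $b$. The marked task has $\mathbb E\xi=8\delta$, and all other signs are fair.

Suppose $(w,q)$ is stationary and $bw\le0$. Every task in group $-b$ is at least $8\delta$ below the maximum, so that group has weight at most $1/8$. The derivative of $\phi(\cdot,q)$ in direction $b$ is then at most $-3/4$, contradicting (3). Success therefore requires $bw>0$.

If all signs were fair, this would have probability at most $1/2$, and each call would select the marked task with probability at most $1/\lfloor m/2\rfloor$. The chain rule, (8) and Pinsker's inequality give
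$$\frac16\le\sqrt{\frac{N(8\delta)^2}{2\lfloor m/2\rfloor}},\qquad\text{so}\qquad N=\Omega(m/\delta^2).$$

### F.3 The chain

For a sufficiently large absolute constant $C_1$, put
$$\eta=k\epsilon,\qquad\gamma=4k\eta,\qquad\Gamma=C_1k\gamma,\qquad T=\lfloor1/\Gamma\rfloor,\qquad r_0=1/100.$$
If $\Gamma>r_0$, then $1/\epsilon=O(k^3)$ and the theorem follows from F.2. So assume $\Gamma\le r_0$.

Let $W_0=[-k,k]^{kT}$, and write $w/k=x=(x^1,\dots,x^T)$ with $x^t\in[-1,1]^k$. Derivatives below are taken in $x$. Draw independent uniform **keys** $b^t\in\{\pm1\}^k$, and put $z_j^t=b_j^tx_j^t$.

**A smooth minimum.** Let $\zeta_1,\dots,\zeta_k$ be independent, with a fixed smooth density $\kappa$ supported in $[-1,1]$. Define
$$\pi_r(z)=\mathbb E\min_j(z_j+r\zeta_j).$$
Then $|\pi_r(z)-\min z|\le r$. Its gradient is the distribution of the minimizing index $J$, which is supported on $\{j:z_j\le\min z+2r\}$. Differentiating the density gives
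$$|u^\top\nabla^2\pi_r\,v|=\frac1r\Big|\mathbb E\Big[u_J\sum_jv_j\frac{\kappa'(\zeta_j)}{\kappa(\zeta_j)}\Big]\Big|\le\frac Cr\|u\|\|v\|.$$
Here the ratios are independent and centered. They have finite variance because a nonnegative function with bounded second derivative satisfies $(\kappa')^2\le C\kappa$.

**The losses.** Fix a smooth nondecreasing function $S$ that is zero exactly on $(-\infty,0]$ and equals 1 on $[1,\infty)$. It also satisfies $(S')^2\le CS$. For a parameter $r\in[\Gamma,r_0]$, define
$$\psi(u)=\int_{-\infty}^uS(s/r-2)\,ds,\qquad P(x)=-\Gamma\sum_{t=1}^T\psi(\pi_r(z^t)).$$
With $\lambda_0=1$ and $\lambda_t=\pi_{r_0}(z^t)$, define the windows
$$\omega_t(x)=S(4\lambda_{t-1}-2)^k\;S\Big(1-\sum_{s\ge t}S(4\lambda_s-1)\Big).$$
A sample $\xi=(\xi^1,\dots,\xi^T)$ consists of blocks of independent signs, and
$$G_i=P(x)+\sum_{t=1}^T\omega_t(x)\,\ell_i(x^t,\xi^t).\tag{9}$$
At each stage some tasks are **marked**, independently across stages. If a task is unmarked at stage $t$, its block $\xi^t$ is fair. We use three families.

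**Family A, for $\delta<\epsilon$.** Split the tasks into $2k$ groups $(j,\pm)$, each of size at least $n_0=\lfloor m/(2k)\rfloor$. Set $r=\max\{\Gamma,\delta/\gamma\}\le r_0$ and $\beta=16\gamma r\le\gamma$. Each block is one sign, and in group $(j,\pm)$,
$$\ell_i=\xi^t\mp\gamma x_j^t.$$
For each $j$, mark one uniform task of group $(j,b_j^t)$ and give its sign mean $\beta$.

**Family B, for $\delta\ge\epsilon$.** Set $r=r_0$, $\beta=\max\{2\delta,\gamma\}$ and $n_0=m$. Each block has $k+1$ signs, and
$$\ell_i=2\xi_0^t-\frac1k\sum_j\xi_j^tx_j^t.$$
Mark one uniform task, with $\mathbb E\xi_0^t=\beta$ and $\mathbb E\xi_j^t=\beta b_j^t$. For this task, $\mathbb E\ell_i=\beta(2-\frac1k\sum_jz_j^t)\in[\beta,3\beta]$.

**Family C.** Use Family B with every task marked, $\beta=\gamma$ and $n_0=1$.

In every family, $\epsilon^2\le\beta\le1/2$, and a given task is marked at a given stage with probability at most $1/n_0$.

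**Regularity.** We have $|P|\le1$ and $\|\nabla P\|\le\Gamma\sqrt T\le1$. The Hessian of $P$ is block diagonal, with norm at most $C\Gamma/r\le C$.

At most one window is nonzero at any point. Indeed, $\omega_t>0$ forces $\lambda_{t-1}>1/2$, which makes every earlier window zero. Wherever a window vanishes, so do all its derivatives.

The sum inside $\omega_t$ has a bounded block diagonal Hessian. Its squared gradient norm is at most $C$ times its value, and it affects $\omega_t$ only where that value is at most 1. Hence $\|\nabla\omega_t\|\le Ck$ and $\|\nabla^2\omega_t\|\le Ck^2$. Each $\ell_i$ is affine, with bounded value and gradient. After the substitution $x=w/k$, the functions (9) satisfy the requirements of F.1.

### F.4 Stationary pairs reach the last stage

Call stage $t$ **started** if $\min z^t\ge4r$. We claim that stage $T$ is started at every stationary pair $(w,q)$.

Call a direction $v$ admissible if it raises only coordinates $z_j^t\le0.9$ and lowers only coordinates $z_j^t\ge-0.9$. Projection onto a box acts coordinatewise, so (3) implies
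$$\partial_v\phi(\cdot,q)\ge-\eta\|v\|_1\qquad\text{for every admissible }v.\tag{10}$$

Let $t$ be the last started stage, with $t=0$ if there is none, and suppose $t<T$. Every later stage has $\lambda_s\le0.05$. Near $x$, the windows therefore do not depend on later stages. Also $\omega_{t+1}=S(4\lambda_t-2)^k$ there, and $\omega_s=0$ for $s>t+1$.

**Case 1: $t\ge1$ and $\min z^t\le0.8$.** Let $v$ raise, at unit speed, all coordinates $z_j^t\le0.9$. The support property of $\nabla\pi_r$ gives $\partial_v\pi_r(z^t)=\partial_v\lambda_t=1$. Since $\pi_r(z^t)\ge3r$, we have $\partial_vP=-\Gamma$.

In Family A, $|\partial_v\omega_s|\le Ck$, $|\mathbb E\ell_i|\le2\gamma$ and $|\partial_v\ell_i|\le\gamma$. Thus every task satisfies
$$\partial_vF_i\le-\Gamma+Ck\gamma<-k\eta$$
for large $C_1$. This contradicts (10).

In Families B and C, the expected terms of (9) with index at most $t$ are nonincreasing along $v$. Considering separately whether $S(4\lambda_t-2)$ is above or below $1/2$ gives
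$$\partial_v\omega_{t+1}\le C_2k(\omega_{t+1}+2^{-k})$$
for an absolute constant $C_2$. Form $v'$ by also raising one coordinate $z_j^{t+1}<4r$ at speed $3C_2k^2$. This addition cannot increase $P$. For a task marked at stage $t+1$, the expected term of index $t+1$ has derivative at most
$$3\beta C_2k(\omega_{t+1}+2^{-k})-3\beta C_2k\,\omega_{t+1}\le3C_2\eta.$$
For other tasks that term is zero. Hence, for large $C_1$, every task satisfies
$$\partial_{v'}F_i\le-\Gamma+3C_2\eta<-\eta(k+3C_2k^2).$$
This again contradicts (10).

**Case 2: $t=0$ or $\min z^t>0.8$.** Now $\omega_{t+1}=1$ near $x$. Write $z=z^{t+1}$, so that $\min z<4r$.

In Family B, the marked task exceeds all others by at least $\beta\ge2\delta$, so it has weight at least $1/2$. In Family C, all tasks are marked. In both families, raising one coordinate $z_j<4r$ gives a derivative of at most $-\beta/(2k)\le-2\eta$. This contradicts (10).

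In Family A, subtract the common value $P+8\gamma r$ from the expected losses. The marked task of group $(j,b_j^{t+1})$ then has value $\gamma(8r-z_j)$, and the rest of that group is lower. The opposite group has value $\gamma(z_j-8r)$. The maximum is
$$\gamma\max_j|z_j-8r|>4\gamma r\ge4\delta.$$
Let $v$ raise each $z_j\le8r$ and lower each $z_j>8r$, at unit speed. The lowered coordinates lie outside the support of $\nabla\pi_r(z)$, so $\partial_vP\le0$.

Each shifted loss has derivative $\pm\gamma$. Those with derivative $+\gamma$ have nonpositive value, so their total weight is at most $1/4$. Therefore $\partial_v\phi\le-\gamma/2=-2k\eta$, contradicting (10). The claim follows.

### F.5 Each stage requires many calls

Say that a point **hits** stage $t$ if $\min z^t>0$. If $x$ hits no stage $s\ge t$, then near $x$ all terms $\psi(\pi_r(z^s))$, $S(4\lambda_s-1)$ and $S(4\lambda_s-2)$ with $s\ge t$ vanish. Setting them to zero in (9) gives a *truncated formula* that involves only $b^1,\dots,b^{t-1}$ and $\xi^1,\dots,\xi^t$.

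Treat the output as query number $N+1$, and simulate the algorithm in phases $1,\dots,T$. A query made in phase $t$ ends that phase if it hits stage $t$. Each query is answered by the truncated formula of the resulting phase. The simulation ends when phase $T$ ends. The algorithm may be defined arbitrarily on answers that no instance produces.

Set
$$n=\left\lfloor\frac{n_0}{32(k+1)\beta^2}\right\rfloor,$$
and suppose $N+1<T(n+1)/2$. Since $T\le1/\epsilon$ and $n\le m\epsilon^{-4}$, our choice of $k$ gives $T^2(n+1)2^{-k}\le1/8$.

**Skipping a stage is unlikely.** The simulation agrees with the real interaction unless a query hits a stage beyond the phase in which it is made. The keys of such stages are independent of the simulated history. This event therefore has probability at most $(N+1)T2^{-k}\le1/8$.

**Short phases are unlikely.** Call a phase short if it ends within its first $n$ queries. Fix $t$. Condition on the algorithm's randomness and on the keys, marks and sample blocks of all earlier stages. These determine the simulation up to the start of phase $t$, if that phase is reached. Continue for $n$ queries as though the phase never ended. These queries depend on at most $n$ blocks $\xi^t$, even if samples are reused.

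Compare with the experiment in which all these blocks are fair. There, the queries are independent of the key and marks of stage $t$. They hit the stage with probability at most $n2^{-k}\le1/8$. Each newly read block belongs to a marked task with probability at most $1/n_0$.

By (8) and the chain rule, the divergence of the fair experiment from the true one, for the joint law of key, marks and observed blocks, is at most
$$n(k+1)\beta^2/n_0\le1/32.$$
By Pinsker's inequality, their total variation distance is at most $1/8$. So phase $t$ is short with probability at most $1/4$.

**Conclusion.** By F.4, a successful output hits stage $T$. Unless a stage was skipped, all $T$ phases must then end within $N+1<T(n+1)/2$ queries. More than half of them must be short, which by Markov's inequality has probability at most $1/2$. The success probability is thus at most $1/2+1/8<2/3$, a contradiction. We conclude that
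$$N+1\ge\frac{Tn_0}{64(k+1)\beta^2},\qquad\text{where } T=\Omega\Big(\frac1{k^3\epsilon}\Big).$$

In Family A, $n_0=\Omega(m/k)$ and $\beta=O(k^5\bar\delta)$. In Family B, $n_0=m$ and $\beta=O(k^2\delta)$. Whichever applies gives $N=\Omega(m/(k^{15}\epsilon\bar\delta^2))$. Family C gives $N=\Omega(1/(k^8\epsilon^3))$. Together with F.2, these bounds prove the theorem. ∎

## References

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society B*, 2006.

Y. Carmon and D. Hausler. Distributionally robust optimization via ball oracle acceleration. arXiv:2203.13225, 2022.

Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.

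L. Collins, A. Mokhtari, and S. Shakkottai. Distribution-agnostic model-agnostic meta-learning. arXiv:2002.04766, February 2020. Later titled *Task-robust model-agnostic meta-learning*.

V. Demyanov and V. Malozemov. *Introduction to Minimax*. Wiley, 1974.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

C. Finn, P. Abbeel, and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

H. Rafique, M. Liu, Q. Lin, and T. Yang. Weakly-convex concave min-max optimization: Provable algorithms and applications in machine learning. arXiv:1810.02060, 2018.

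T. Soma, K. Gatmiry, S. Gupta, and S. Jegelka. Near-optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.

J. Song and Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex-concave minimax optimization. arXiv:2610.01662, 2026.

Q. Tran-Dinh, N. Pham, and L. Nguyen. Stochastic Gauss-Newton algorithms for nonconvex compositional optimization. *ICML*, 2020.

Q. Wu, Z. Gu, and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.

H. Zhang, M. Zhang, Z. Xu, and Y.-H. Dai. Single-loop stochastic projected damped extragradient methods for nonconvex-(strongly) concave minimax optimization. arXiv:2609.21747, 2026.

J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357, 2020.
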